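# SCATTER: Near-Optimal Model Equality Tests for LLM APIs That Remember Their Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of black-box LLM APIs test whether an endpoint answers like the model it advertises. Their guarantees usually assume that the provider handles each request independently. A dishonest provider need not do so: it can notice a repeated prompt, or adjust later answers to conceal earlier ones. We determine, up to logarithmic factors, the cost of auditing an arbitrary provider that knows the audit and carries $S$ bits of state between requests. With $D$ possible prompts and $V$ possible responses, detecting a total variation deviation of $\varepsilon$ takes an audit window of

$$\widetilde\Theta\left(\frac{\min\{S,D\}\,V}{\varepsilon^2}+\min\left\{\frac{SV}{\varepsilon^4},\frac{\sqrt{DV}}{\varepsilon^2}\right\}\right)$$

requests, once $S$ is at least polylogarithmic. On diverse traffic, polylogarithmic memory already squares the memoryless cost $\sqrt V/\varepsilon^2$. Unlimited memory makes testing as expensive as learning the model. We attain the bound with SCATTER, an audit that uses only generated text from both endpoints. We also find the rate for providers that route between the claimed model and one substitute of bounded likelihood ratio. One ingredient is a de Finetti theorem for bounded memory: placed at random times in enough ordinary traffic, a nonadaptive audit sees a mixture of memoryless providers.

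## 1 Introduction

A customer of a hosted language model sees text and little else. The provider may save money by serving a quantized or different model, so the customer needs a statistical check. Model equality testing supplies one by comparing the target endpoint with a trusted reference (Gao et al., 2025).

SCORE (Anonymous, 2027) asks for a test that is accurate, uses outputs alone, and resists evasion, and it identifies this combination as an open problem. Its analysis lets the provider choose a model as a function of the current prompt. It excludes dependence between requests, drift, and routing based on history. These exclusions matter because repeating a prompt is the natural way to expose an unknown substitute. Each repeated prompt may look ordinary while the sequence does not.

We ask how much traffic an audit needs when the provider has memory. Our provider may use unlimited computation, hold any number of models, and know the auditing algorithm. The only parameter is the number $S$ of writable bits it keeps between requests, and we allow $S$ to be arbitrarily large. Table 1 gives the answer.

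**Table 1:** Shortest successful audit window, up to logarithmic factors, for $D\ge V/\varepsilon^4$. The last four rows are Theorem 5.1.

| Provider | Window | Audit that attains it |
|---|---|---|
| Stationary and memoryless | $\sqrt V/\varepsilon^2$ | Repeated prompts |
| $\mathrm{polylog}\le S\le\varepsilon^2\sqrt{D/V}$ | $SV/\varepsilon^4$ | Repeats hidden in ordinary traffic |
| $\varepsilon^2\sqrt{D/V}\le S\le\sqrt{D/V}$ | $\sqrt{DV}/\varepsilon^2$ | Collisions in ordinary traffic |
| $\sqrt{D/V}\le S\le D$ | $SV/\varepsilon^2$ | Collisions in ordinary traffic |
| $S\ge D$ | $DV/\varepsilon^2$ | Collisions in ordinary traffic |

The paper makes three contributions.

- **Enforcing independence.** If $N$ audit prompts are scattered through $T\gg SN^2\log T$ requests, every $S$-bit provider behaves like a mixture of stationary memoryless providers. This applies to full-length responses and to existing tests, including SCORE.
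- **An audit for large memory.** A multiscale collision test works without any unusual queries. Its analysis bounds how much evidence a provider can cancel with $S$ bits.
- **Matching attacks.** Three explicit providers show that every regime is tight, even for an adaptive auditor that knows the reference probabilities. Two of them produce exactly the honest transcript distribution.

## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) use a kernel two-sample test. Zhu et al. (2026) and SCORE use randomized ranks. Zhang, Zhang and Qin (2026) analyze independent dilution by a substitute, and Price et al. (2026) estimate total variation from stateless oracles. Cai et al. (2025) and Zhang, Li and Wang (2026) study evasion and spoofing. Wu et al. (2026) observe that a lookup table defeats any public list of probes. We know of no earlier matching bounds in terms of the provider's memory.

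**Distribution testing.** The rate $\sqrt V/\varepsilon^2$ and the paired perturbations in our first attack come from Paninski (2008). We use the flattening technique and unequal-sample test of Diakonikolas and Kane (2016). Testing many prompts at several distance scales is standard for collections of distributions (Levi et al., 2013). Garg et al. (2023) show that testing the average of non-identical distributions from one sample each takes linearly many samples, which anticipates our case $D=1$. Diakonikolas et al. (2019) limit the memory of the tester, whereas we limit that of the source.

**Bounded memory and concealment.** Hiding a few items in a long stream is the idea of bounded-storage cryptography (Maurer, 1992). The closest technical work concerns the *needle problem*, where a streaming algorithm must notice one repeated item. Lovett and Zhang (2023) and Braverman et al. (2024) establish the scale $SN^2/T$ for that problem, and our interval decomposition follows the approach of the former. Theorem 5.3 additionally controls the joint law of the provider's *responses*. It resembles de Finetti theorems for non-signalling channels (Brandão and Harrow, 2013), although our provider may signal across requests. Our attacks borrow sliding-window sampling (Babcock et al., 2002) and the idea of an inconspicuous insider (Kyle, 1985).

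## 3 Problem Formulation

**Models.** Ordinary prompts are independent draws from a known distribution $\mu$ on at most $D$ prompts. Responses lie in a set of size $V\ge2$. A response can be a whole completion or a fixed summary of it, such as SCORE's first lexical unit. The reference endpoint returns independent samples from an unknown kernel $\pi_{\rm ref}(\cdot\mid x)$. The target does not see reference requests.

**Providers with memory.** The audit window has $T=2^\Lambda$ slots, where $\Lambda\ge1$. An *$S$-bit provider* has a state $M_t\in\{0,1\}^S$, with $S\ge1$ and $M_0$ fixed. In slot $t$ it receives a prompt $X_t$ and draws the response and next state $(Y_t,M_t)$ from an arbitrary kernel given $(t,X_t,M_{t-1})$. Write $\pi_t(y\mid x,m)$ for the response marginal. The clock and all read-only data, including model weights, are free.

A *$\kappa$-router* is a provider with one fixed substitute $\pi_{\rm alt}\le\kappa\pi_{\rm ref}$ and

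$$\pi_t(\cdot\mid x,m)=[1-\rho_t(x,m)]\,\pi_{\rm ref}(\cdot\mid x)+\rho_t(x,m)\,\pi_{\rm alt}(\cdot\mid x),\qquad \rho_t(x,m)\in[0,1].$$

This is SCORE's routing model with history added and the likelihood ratio bounded.

**Hypotheses.** Under $H_0$ the provider answers independently from $\pi_{\rm ref}$. To measure a deviation, run the provider on $T$ ordinary prompts and let $\omega=(M_0,\dots,M_T)$. Define the *served kernel* and its distance from the reference by

$$\bar\pi_\omega(\cdot\mid x)=\frac1T\sum_{t=1}^T\pi_t(\cdot\mid x,M_{t-1}),\qquad \Delta=\mathbb E_{x\sim\mu}\,\mathrm{TV}\big(\bar\pi_\omega(\cdot\mid x),\pi_{\rm ref}(\cdot\mid x)\big).\tag{1}$$

The served kernel is what a customer arriving at a random time receives. For a stationary memoryless provider, $\Delta$ is the total variation distance between the two prompt–response distributions that SCORE compares.

**Threat model and testing objective.** The auditor may fill any slots with its own prompts and read the answers. Other slots carry ordinary prompts. The provider is not told who sent a request. If accounts are identifiable, the auditor can send the ordinary traffic itself.

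An audit is *successful* against a class of providers if, for every reference kernel and every provider in the class,

$$\Pr_{H_0}[\text{reject}]\le0.05,\qquad \Pr[\text{reject}]\ge\Pr[\Delta\ge\varepsilon]-0.05.\tag{2}$$

Since $\Delta$ is defined on ordinary traffic, a provider that turns honest when it detects an audit still has to be caught. By averaging, (2) also covers providers whose read-only data are random.

Below, $C$ and $c$ denote positive absolute constants, and $|\cdot|$ applied to a vector is the Euclidean norm. A *dyadic interval* is a set $\{a2^\ell+1,\dots,(a+1)2^\ell\}\subseteq[T]$.

## 4 Method

SCATTER uses the test of Section 4.1 when $SV/\varepsilon^4\le\sqrt{DV}/\varepsilon^2$, and the test of Section 4.2 otherwise.

### 4.1 Scattered Repeats

**Base test.** We use the following result of Diakonikolas and Kane (2016). For unknown distributions $p,q$ on $V$ points, $O(V/\delta^2)$ samples from $p$ and $O(\sqrt V/\delta^2)$ samples from $q$ suffice to distinguish $p=q$ from $\mathrm{TV}(p,q)\ge\delta$ with probability $2/3$.

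Let $L=\lceil\log_2(2/\varepsilon)\rceil$. For $j=1,\dots,L$, draw $n_j=\lceil20L/(2^j\varepsilon)\rceil$ prompts from $\mu$. At each of them, run this test with $\delta=2^{-j}$ and the reference as $p$. Use majority voting to reduce each error probability to $0.01/\sum_jn_j$. Reject if any test rejects.

**Scattering.** List all target requests in advance and give each an independent uniform slot in $[T]$. If two receive the same slot, stop and accept. Otherwise send each request in its slot.

### 4.2 Multiscale Collisions

**Flattening.** Put $k=DV$. For each prompt $x$, let $\hat\pi(\cdot\mid x)$ be the empirical distribution of $\lceil8V\ln(100k)\rceil$ reference responses. Split the pair $(x,y)$ into

$$\lceil D\mu(x)\rceil\cdot\max\{1,\lceil2V\hat\pi(y\mid x)\rceil\}$$

cells, giving at most $6k$ cells in total. Each observation of $(x,y)$ is assigned to one of its cells uniformly and independently. The reference samples need only be drawn for prompts that occur.

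**Test statistics.** Fill every slot with an ordinary prompt, and obtain one target response and one fresh reference response. Let $\zeta_t$ be the indicator vector of the target cell minus that of the reference cell.

For $\ell=1,\dots,\Lambda$, let $z_t^\ell$ be the sum of $\zeta_s$ over earlier slots $s$ in the dyadic interval of length $2^\ell$ containing $t$. Set

$$U_\ell=\sum_t\langle z_t^\ell,\zeta_t\rangle,\qquad R_\ell=\sum_t\langle z_t^\ell,\zeta_t\rangle^2,\qquad\theta=20T\sqrt{\Lambda/k}.\tag{3}$$

Reject if, for some $\ell$, we have $U_\ell>\theta$, or $R_\ell>\theta^2$, or $\max_t\|z_t^\ell\|_\infty>\theta/2$.

**Query complexity.** The first test sends $O(L^2\sqrt V/\varepsilon^2)$ target requests and $O(L^2V/\varepsilon^2)$ reference requests, whatever the value of $S$. The second uses $T$ target requests and $T+O(\min\{T,D\}V\log k)$ reference requests.

## 5 Results

All proofs are in Appendix A. Throughout, $0<\varepsilon\le1/24$.

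### 5.1 Auditing Arbitrary Providers

**Theorem 5.1 (Optimal audit window).** *Let*

$$\Psi=\frac{\min\{S,D\}\,V}{\varepsilon^2}+\min\left\{\frac{SV}{\varepsilon^4},\frac{\sqrt{DV}}{\varepsilon^2}\right\}.$$

*(a) If $T\ge C\Lambda^5\Psi$, then for every $\mu$ on at most $D$ prompts, SCATTER is successful against all $S$-bit providers.*

*(b) If $S\ge C\Lambda^2$ and $T\le c\Psi/\Lambda^2$, then for $\mu$ uniform on $D$ prompts, no audit is successful against all $S$-bit providers. This holds even if the auditor knows $\pi_{\rm ref}$ and chooses all $T$ prompts adaptively.*

When $SV/\varepsilon^4$ is the smaller term in the minimum, the provider's memory lengthens the window but adds no probes. If other customers supply the ordinary traffic, the auditor pays only for the memoryless number of requests. In all other regimes, choosing unusual prompts gains at most logarithmic factors over observing ordinary traffic.

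### 5.2 Auditing History-Dependent Routers

**Theorem 5.2.** *Fix $\kappa\ge2$. Both parts of Theorem 5.1 hold for $S$-bit $\kappa$-routers, with constants depending on $\kappa$, when $\Psi$ is replaced by*

$$\Psi_{\rm route}=\frac{\min\{S,D\}}{\varepsilon^2}+\min\left\{\frac{SV}{\varepsilon^4},\frac{\sqrt{DV}}{\varepsilon^2}\right\}.$$

In particular, auditing a router that logs everything takes $\widetilde\Theta((D+\sqrt{DV})/\varepsilon^2)$ requests.

### 5.3 Hardening Existing Audits

The next theorem holds for any countable prompt and response sets.

**Theorem 5.3 (De Finetti theorem for bounded memory).** *Let $Z_1,\dots,Z_N$ be arbitrarily dependent prompts, each with marginal law at most $\lambda\mu$. Scatter them as in Section 4.1. For every $S$-bit provider, the joint law of these prompts and their responses is within total variation distance*

$$3\sqrt{\lambda SN^2\Lambda/T}$$

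*of the following experiment. Draw $\omega$ from an independent ordinary run, and answer each $Z_i$ independently from $\bar\pi_\omega(\cdot\mid Z_i)$.*

A scattered audit therefore keeps its significance level. Up to the stated error, its power is the average of its memoryless power against the served kernel.

For SCORE, pad each probe's requests to the maximum possible number with fresh ordinary prompts, and shuffle them. Every marginal is then at most $2\mu$, where $\mu$ is SCORE's audit distribution. If ordinary traffic follows this $\mu$, scattering enforces the independence and stationarity that SCORE assumes of the target.

## 6 Conclusion

Output-only audits can be made provably resistant to evasion, and their cost is governed by the provider's memory. Hiding repeats is near-optimal against small memory. Comparing collisions in ordinary traffic is near-optimal against large memory.

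**Limitations and Future Work.** Our bounds leave polylogarithmic gaps, and the lower bounds assume $S\ge C\log^2T$. The upper bound for routers assumes a bounded likelihood ratio, while Theorem 5.1 does not. We optimize the window rather than the reference budget, and we report no experiments. The bounds are worst-case over substitutes. When prompts rarely repeat and the provider logs them all, they show that a useful audit needs further assumptions, such as knowledge of the likely substitute.

## A Theoretical Analysis of SCATTER

We use Freedman's (1975) inequality in the following form. Suppose a martingale $G$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Then, for $s>0$,

$$\Pr\big[\max_t|G_t|>\sqrt{2vs}+bs\big]\le2e^{-s}.\tag{4}$$

### A.1 Validity and Power of Scattered Repeats

The first lemma is a version of the Hellinger chain rule of Jayram (2009). It lets us take expectations under the simpler of two processes.

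**Lemma A.1.** *Let two finite processes have laws $F,F'$ and one-step conditional laws $F_i,F_i'$. Then*

$$\mathrm{TV}(F,F')\le2\Big(\mathbb E_{F'}\sum_i\mathrm{KL}(F_i\,\|\,F_i')\Big)^{1/2}.$$

*Proof.* Work under $F'$. Let $r_i$ be the square root of the likelihood ratio at step $i$, and let $h_i=1-\mathbb E[r_i\mid\text{past}]$. Then

$$\mathbb E[(1-r_i)^2\mid\text{past}]\le2h_i\le\mathrm{KL}(F_i\|F_i').$$

Put $g=\prod_{j<i}r_j$. If $g\ge1$, then $(1-gr_i)_+^2\le(1-r_i)^2$. If $g\le1$, expanding $1-gr_i=(1-g)+g(1-r_i)$ gives

$$\mathbb E[(1-gr_i)^2\mid\text{past}]\le(1-g)^2+2gh_i.$$

Thus step $i$ increases $(1-\prod r_j)_+^2$ by at most $2h_i$ in conditional expectation. Finally,

$$\mathrm{TV}(F,F')=\mathbb E\Big(1-\prod r_i^2\Big)_+\le2\,\mathbb E\Big(1-\prod r_i\Big)_+,$$

and Cauchy–Schwarz completes the proof. □

A *side query* with prompt $z$ at slot $t$ is a draw from $\pi_t(\cdot\mid z,M_{t-1})$ that leaves the ordinary run untouched. A real auditor cannot make one. The next lemma shows that a real query at a random time has nearly the same law, jointly with the provider's later state. Its proof is an exponential-moment argument of the kind used by Zhang (2006).

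**Lemma A.2.** *Fix an interval $I$ and the state entering it. Let $\tau$ be uniform on $I$. Let $F_z$ be the joint law of the response and the state leaving $I$ when $z$ is sent in slot $\tau$ and all other prompts are ordinary. Let $F_z'$ be the corresponding law for a side query. Then*

$$\mathbb E_{z\sim\mu}\,\mathrm{KL}(F_z\,\|\,F_z')\le\frac{S\ln2}{|I|}.$$

*Proof.* Consider an ordinary run on $I$. Let $\xi_t=(X_t,Y_t)$, let $q_t$ be its conditional law given the past, and let $M$ be the final state. For $z\sim\mu$, the two laws of (prompt, response, final state) are

$$\nu(\xi,m)=\Pr[\xi_\tau=\xi,\ M=m],\qquad\nu'(\xi,m)=\mathbb E\big[q_\tau(\xi)\,\mathbb I[M=m]\big].$$

For a bounded function $g$ and a fixed state $m$, put

$$A_m=\sum_{t\in I}\Big[g(\xi_t,m)-\sum_\xi q_t(\xi)\big(e^{g(\xi,m)}-1\big)\Big].$$

Since $ae^{1-a}\le1$, successive conditioning gives $\mathbb Ee^{A_m}\le1$. Jensen's inequality then gives $\mathbb EA_M\le\ln\sum_m\mathbb Ee^{A_m}\le S\ln2$. Dividing by $|I|$,

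$$\nu(g)-\nu'(e^g-1)\le S\ln2/|I|.$$

The supremum of the left side over $g$ is $\mathrm{KL}(\nu\|\nu')$. Both laws have prompt marginal $\mu$, so this is the quantity in the statement. □

*Proof of Theorem 5.3.* Let $t_1,\dots,t_N$ be the slots. In the *ideal experiment*, run the provider on ordinary traffic and answer each $Z_i$ by an independent side query at $t_i$. The slots are independent and uniform. Given $\omega$ and the prompts, the answers are therefore independent with laws $\bar\pi_\omega(\cdot\mid Z_i)$, as in the theorem.

Two slots coincide with probability at most $N^2/(2T)$. At this cost, let the ideal experiment also stop on that event.

Otherwise, let $I_i$ be the largest dyadic interval containing $t_i$ and no other audit slot. These intervals are disjoint. If $N\ge2$, the parent of each $I_j$ contains some other $I_l$ entirely. Hence moving the slots within their own intervals changes none of the intervals. Given the intervals, the slots are consequently independent and uniform within them.

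For a dyadic length $a<T$, the event $|I_i|=a$ requires another slot in the sibling of the length-$a$ interval containing $t_i$. Its probability is at most $Na/T$. The same bound is trivial for $a=T$. Counting the sum as zero when the experiment stops, we obtain

$$\mathbb E\sum_i\frac1{|I_i|}\le\frac{N^2(\Lambda+1)}T.$$

Generate each experiment by first drawing the prompts and intervals. Then visit the intervals in time order, drawing the entering state and then the pair (response, leaving state). Only the latter steps differ between the experiments, and their laws are the $F_{Z_i}$ and $F'_{Z_i}$ of Lemma A.2.

In the ideal experiment, $Z_i$ is independent of the intervals and the entering state, and its law is at most $\lambda\mu$. Lemmas A.1 and A.2 bound the total variation distance by

$$2\sqrt{\frac{\lambda S\ln2\cdot N^2(\Lambda+1)}T}+\frac{N^2}{2T}.$$

This implies the stated bound whenever that bound is less than one. □

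**Proposition A.3.** *If $T\ge C\Lambda^5SV/\varepsilon^4$, the test of Section 4.1 is successful against all $S$-bit providers.*

*Proof.* Under $H_0$, a union bound gives rejection probability at most $0.01$.

Consider a memoryless kernel whose distances $\delta(x)$ from the reference satisfy $\mathbb E\delta\ge\varepsilon$. Since

$$\mathbb E\delta\le\varepsilon/2+\sum_{j=1}^L2^{1-j}\Pr[\delta\ge2^{-j}],$$

some $j$ has $\Pr[\delta\ge2^{-j}]\ge2^j\varepsilon/(4L)$. One of the $n_j$ prompts has such a distance except with probability $e^{-5}$. The base test thus rejects with probability at least $0.98$.

The test uses $N=O(L^2\sqrt V/\varepsilon^2)$ target requests, each with marginal $\mu$, and $L\le\Lambda+2$. The error in Theorem 5.3 is therefore at most $0.03$. Every $S$-bit provider is rejected with probability at least $0.98\Pr[\Delta\ge\varepsilon]-0.03$. □

### A.2 Validity and Power of Multiscale Collisions

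We treat both provider classes together by setting $\kappa=V$ for arbitrary providers. Put $\Gamma=\kappa\min\{S,D\}$ and assume

$$T\ge C\big(\Gamma\Lambda^3+\Lambda\sqrt k\big)/\varepsilon^2.\tag{5}$$

By a Chernoff bound and a union bound, with probability at least $0.99$ we have $\hat\pi(y\mid x)\ge\pi_{\rm ref}(y\mid x)/2$ whenever $\pi_{\rm ref}(y\mid x)\ge1/V$. Condition on a flattening with this property.

Given earlier slots, each reference cell has probability at most $1/k$, and each target cell has probability at most $\kappa/k$. For arbitrary providers, the latter bound is simply $1/D$. Thus, for every fixed vector $g$,

$$\mathbb E[\langle g,\zeta_t\rangle^2\mid\text{past}]\le4\kappa|g|^2/k.\tag{6}$$

Under $H_0$, this holds with $\kappa=1$.

**Lemma A.4 (Level).** *Under $H_0$ and (5), the test rejects with probability at most $0.04$, including the failure of flattening.*

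*Proof.* The $\zeta_t$ are independent and centered, with $|\zeta_t|^2\le2$. By (6), $\mathbb EU_\ell^2=\mathbb ER_\ell\le4T^2/k$. Markov's inequality bounds each of the first two rejection conditions by $0.01$, summed over all levels.

For the third condition, apply (4) to each coordinate of the partial sums in each dyadic interval. Take $b=1$, $v=2T/k$ and $s=\ln(2400T^3)$. There are at most $6k\cdot2T\le12T^3$ such martingales, and (5) gives $\sqrt{2vs}+s\le\theta/2$. This condition also contributes at most $0.01$. □

For power, let $b_t=\mathbb E[\zeta_t\mid\text{past}]$, which is a function of $t$ and $M_{t-1}$. For dyadic intervals $I$, define the drift, the noise, and the drift energy at level $\ell$:

$$u(I)=\sum_{t\in I}b_t,\qquad W(I)=\sum_{t\in I}(\zeta_t-b_t),\qquad\mathcal E_\ell=\sum_{|I|=2^\ell}|u(I)|^2.$$

We have $\|b_t\|_\infty\le\kappa/k$ and $\|b_t\|_1\le2$. Splitting cells preserves $\ell_1$ distance, so $\|u([T])\|_1=2T\Delta$. It follows that

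$$\mathcal E_0\le2\kappa T/k,\qquad\mathcal E_\Lambda\ge2T^2\Delta^2/(3k).\tag{7}$$

A provider can lower the collision statistic by directing later drift against earlier noise. The next lemma limits this effect. A *sibling pair* $(I,J)$ consists of the left and right halves of a dyadic interval.

**Lemma A.5 (Limited cancellation).** *Let $B=C\Gamma\Lambda T/k$. With probability at least $0.99$, for every $0\le j<\Lambda$,*

$$\sum_{(I,J):\,|I|=2^j}|\langle W(I),u(J)\rangle|\le\sqrt{B\mathcal E_j}+B,$$

*where the sum is over sibling pairs.*

*Proof.* First suppose $S\le D$. Represent each slot's prompt and provider coins by an independent seed. Fix a sibling pair and condition on the seeds in $J$. These are independent of the run through the end of $I$.

The vector $u(J)$ is now determined by the state leaving $I$. It therefore belongs to a fixed list of at most $2^S$ vectors $g$, each with $\|g\|_\infty\le\kappa|I|/k$.

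For each such $g$, apply (4) and (6) to $\langle W(I),g\rangle$ with $s=S+\ln(200T)$. Take a union bound over the list and over the fewer than $T$ sibling pairs. With probability at least $0.99$, all pairs satisfy

$$|\langle W(I),u(J)\rangle|\le\sqrt{8\kappa s|I|/k}\;|u(J)|+4\kappa s|I|/k.$$

Summing over a level, and using Cauchy–Schwarz and $s\le CS\Lambda$, proves the claim.

Now suppose $S>D$. All vectors $u(J)$ lie in a fixed subspace whose orthogonal projection $\Pi$ satisfies

$$\mathbb E|\Pi W(I)|^2\le4\kappa D|I|/k.$$

For arbitrary providers, take the whole space: here $\kappa D=k$ and $\mathbb E|W(I)|^2\le2|I|$. For routers, take the span of the at most $D$ flattened differences $\pi_{\rm alt}(\cdot\mid x)-\pi_{\rm ref}(\cdot\mid x)$, and apply (6) to an orthonormal basis.

By Markov's inequality, the sum of $|\Pi W(I)|^2$ over all sibling pairs is at most $B$ with probability at least $0.99$. Cauchy–Schwarz again proves the claim. □

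**Proposition A.6.** *Under (5), the test of Section 4.2 is successful.*

*Proof.* Lemma A.4 gives the level. For power, fix $\ell$ and consider the martingale sum

$$G_\ell=\sum_t\langle z_t^\ell,\zeta_t-b_t\rangle.$$

Stop it just before the first slot $t$ at which $\|z_t^\ell\|_\infty>\theta/2$ or the part of $R_\ell$ from earlier slots exceeds $\theta^2$. Every included slot has $|\langle z_t^\ell,\zeta_t\rangle|\le\theta$, so the squares of these terms sum to at most $2\theta^2$. The stopped martingale thus has second moment at most $2\theta^2$.

If the test accepts, stopping never occurs. Outside an event of probability $0.01$, acceptance therefore implies $|G_\ell|\le\theta\sqrt{200\Lambda}$ for all $\ell$.

Each pair of slots $s<t$ is separated by exactly one sibling pair. This gives the identity

$$U_\ell=\frac{\mathcal E_\ell-\mathcal E_0}2+\sum_{(I,J):\,|I|<2^\ell}\langle W(I),u(J)\rangle+G_\ell.\tag{8}$$

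Suppose that $\Delta\ge\varepsilon$, that the test accepts, and that the bounds on $G_\ell$ and in Lemma A.5 hold. Choose $\ell$ to maximize $\mathcal E_\ell$. By (5) and (7), $\ell\ge1$. Since $\Lambda\sqrt{B\mathcal E_\ell}\le\mathcal E_\ell/4+\Lambda^2B$, equation (8) gives

$$U_\ell\ge\frac{\varepsilon^2T^2}{6k}-\frac{C'\Gamma\Lambda^3T}k-\frac{C'\Lambda T}{\sqrt k}$$

for an absolute constant $C'$. If the constant in (5) is large enough, this exceeds $\theta$, contradicting acceptance.

The audit run is itself an ordinary run. Including the failure of flattening, we conclude that $\Pr[\text{accept and }\Delta\ge\varepsilon]\le0.03$. □

### A.3 History-Dependent Substitution

Let $\mu$ be uniform on $D$ prompts. We give the auditor control of every slot and full knowledge of $\pi_{\rm ref}$. Discarding one response if necessary, assume that $V$ is even. Label responses by $(j,y)$, with $j\in[V/2]$ and $y=\pm1$.

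Each attack draws its read-only data at random. If its averaged transcript is within total variation distance $\eta$ of the honest transcript, then (2) forces

$$\Pr[\Delta\ge\varepsilon]\le0.1+\eta.\tag{9}$$

We violate (9) in three ways.

**Proposition A.7 (Watching for repeats).** *Suppose $S\ge C\Lambda^2$ and*

$$T\le c\min\left\{\frac{SV}{\varepsilon^4\Lambda^2},\frac{\sqrt{DV/\Lambda}}{\varepsilon^2}\right\}.$$

*Then no audit is successful against $S$-bit $2$-routers.*

*Proof.* Let $\pi_{\rm ref}$ be uniform. Draw independent uniform signs $\sigma_{x,j}$ and set

$$\pi_{\rm alt}(j,y\mid x)=(1+4\varepsilon\sigma_{x,j}y)/V.$$

This is at distance $2\varepsilon$ from the reference at every prompt. Put $P_0=c_0V/\varepsilon^4$, for a small constant $c_0$, and $r=5T/P_0$.

The router stores each arriving prompt for an independent random lifetime. The lifetime is at least $g$ slots with probability $\min\{1,r/g\}$. If an incoming prompt matches a stored one, the router raises an alarm before answering. It serves $\pi_{\rm alt}$ until the alarm and $\pi_{\rm ref}$ from then on.

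*Memory.* The number of stored prompts at a given slot is at most a sum of independent indicators with mean at most $r(1+\Lambda)$. By a Chernoff bound, a capacity of $\lceil6r(1+\Lambda)\rceil+\Lambda+8$ entries is ever exceeded with probability at most $1/256$.

Store each prompt as an expiry time and a random hash with $100T^2$ possible values. The run that stores exact prompts is independent of the hash, so two of its distinct prompts share a hash with probability at most $1/200$. Hence an implementation with $O((r+1)\Lambda^2)\le S$ bits agrees with the exact router except with probability $0.01$. We analyze the exact router.

*Ordinary traffic.* The probability of an alarm is at most $Tr(1+\Lambda)/D\le0.01$. For the implemented router, the expected fraction of substituted requests is therefore at least $0.98$. This expectation equals $\mathbb E\Delta/(2\varepsilon)$, and $\Delta\le2\varepsilon$. Thus $\Pr[\Delta\ge\varepsilon]\ge0.96$.

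*Few equal pairs precede the alarm.* Let $K_x$ count the occurrences of $x$ so far, and let $P=\sum_x\binom{K_x}2$. A repeat arriving $g$ slots after the previous occurrence raises the alarm with conditional probability $\min\{1,r/g\}$. Indeed, the lifetime of that occurrence has not yet affected the transcript.

Let $\mathcal H$ be the sum of these probabilities so far. The process $e^{\mathcal H}\mathbb I[\text{no alarm}]$ is a nonnegative supermartingale starting at one. If there has been no alarm, every gap exceeds $r$. The gaps for one prompt sum to at most $T$, so Cauchy–Schwarz gives

$$\mathcal H\ge\frac rT\sum_{x:K_x\ge2}(K_x-1)^2\ge\frac{rP}T.$$

The probability of reaching $P>P_0$ without an alarm is therefore at most $e^{-5}$. At this cost in total variation, we may let the router also turn honest as soon as $P>P_0$.

*Few equal pairs reveal little.* Condition on the lifetimes. Consider a substituted request at a prompt $x$ with $i$ earlier occurrences. Let $d_j$ be the sum of the signs of its earlier responses with index $j$, and put $v=\sum_jd_j^2$.

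The posterior mean of $\sigma_{x,j}$ is $\tanh(d_j\operatorname{artanh}4\varepsilon)$, whose absolute value is at most $8\varepsilon|d_j|$. Bounding KL divergence by $\chi^2$ divergence, the next response has KL divergence at most $2048\varepsilon^4v/V$ from uniform.

We sum this bound under the honest law, over the requests that the router would substitute. Under that law, the next value $v'$ has mean $v+1$ and variance at most $4v$. Hence

$$\mathbb E\big[(v'-4(i+1))^2\mid\text{past}\big]\le(v-4i)^2-2v+24i+9.$$

Give each prompt the nonnegative potential $(v-4i)^2\,\mathbb I[i\ge2]$. Note that $v=i$ when $i\le1$. Each request thus changes the total potential by at most $-2v+42i$ in conditional expectation.

The values $i$ sum to at most $P_0$ over the substituted requests. Consequently $\mathbb E\sum v\le21P_0$, however adaptively the prompts are chosen. For small $c_0$, Lemma A.1 bounds the transcript distance by $0.1$.

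Altogether $\eta\le0.1+e^{-5}+0.01$, which contradicts (9). □

For the other two attacks, put $n=\min\{D,\lfloor S/(\Lambda+2)\rfloor\}$ and assume $n\ge1$. Partition the prompts into $n$ classes with masses $\mu_a\le2/n$. The provider keeps one counter per class.

**Proposition A.8 (Inconspicuous routing).** *If $T\le cn/\varepsilon^2$, no audit is successful against $S$-bit $2$-routers.*

*Proof.* Let the reference be uniform on two responses $y=\pm1$. Let $H$ be the largest even integer not exceeding $1/(6\varepsilon)$. Draw an independent uniform sign $\sigma_a$ for each class, and set

$$\pi_{\rm alt}(y\mid x)=\tfrac12(1+2\sigma_ay/H)\qquad\text{for }x\text{ in class }a.$$

The counter $h_a$ is the sum of the responses in class $a$. It freezes on reaching $\pm H/2$, after which the class is served honestly. Before that, the router substitutes with probability

$$\rho=\frac H{2(H+\sigma_ah_a)}\in[1/3,1].$$

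The likelihood ratio of response $y$ against the reference is then

$$1+\frac{\sigma_ay}{H+\sigma_ah_a}=\frac{H+\sigma_a(h_a+y)}{H+\sigma_ah_a}.$$

Over the entire transcript, these ratios telescope to $\prod_a(1+\sigma_ah_a/H)$. The average of this product over the signs is one. Hence $\eta=0$ for every auditor.

On ordinary traffic, averaged over the signs, each counter is a stopped symmetric random walk with $\mathbb Eh_a^2\le2T/n$. It freezes with probability at most $8T/(nH^2)\le1/4$. With probability at least $1/2$, classes carrying at least half the mass never freeze. The substitute is at distance $1/H$, so on this event $\Delta\ge1/(6H)\ge\varepsilon$. This contradicts (9). □

This attack does not try to recognize the audit. It substitutes the auditor's own requests with probability at least $1/3$ until the relevant counter freezes.

**Proposition A.9 (Prerecorded answers).** *If $T\le cnV/\varepsilon^2$, no audit is successful against all $S$-bit providers.*

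*Proof.* Let the reference be uniform on all $V$ responses. Give each class a read-only tape of independent uniform responses. The provider answers with the next unused symbol of the appropriate tape. Averaged over the tapes, the transcript is honest, so $\eta=0$.

On ordinary traffic, let $K_a$ be the number of requests in class $a$. The served kernel of this class is a weighted empirical distribution of its first $K_a+1$ tape symbols. The weights $w_{ai}$ sum to one and depend only on the prompts.

Write these symbols as $(j_{ai},y_{ai})$, and let $A_{aj}=\{i:j_{ai}=j\}$. Comparing the two responses with each index $j$ gives $2\Delta\ge X$, where

$$X=\sum_{a,j}\mu_a\Big|\sum_{i\in A_{aj}}w_{ai}y_{ai}\Big|.$$

Also define

$$G=\sum_{a,j}\mu_a\Big(\sum_{i\in A_{aj}}w_{ai}^2\Big)^{1/2}.$$

Condition on everything except the signs. The Khintchine inequality $\mathbb E|\sum_iw_iy_i|\ge|w|/\sqrt2$ (Szarek, 1976) gives $\mathbb EX\ge G/\sqrt2$. Minkowski's inequality gives $\mathbb EX^2\le G^2$. By the Paley–Zygmund inequality, $X\ge G/6$ with probability at least $9/32$.

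Put $p_{aj}=\mu_a\sum_{i\in A_{aj}}w_{ai}$. These numbers sum to one. Applying Cauchy–Schwarz and then Jensen's inequality over the nonempty sets $A_{aj}$ gives

$$G\ge\sum_{a,j}p_{aj}|A_{aj}|^{-1/2}\ge\Big(\sum_{a,j}p_{aj}|A_{aj}|\Big)^{-1/2}.$$

The last sum has expectation $\sum_a\mu_a(1+2\mathbb EK_a/V)\le1+4T/(nV)$. By Markov's inequality, it is at most twice this bound with probability at least $1/2$. With probability at least $9/64>0.1$, we therefore have

$$\Delta\ge\tfrac1{12}\big(2+8T/(nV)\big)^{-1/2}\ge\varepsilon.$$

The last step uses $\varepsilon\le1/24$ and $T\le nV/(2304\varepsilon^2)$. This contradicts (9). □

### A.4 Proof of Theorems 5.1 and 5.2

For the upper bounds, use Proposition A.3 if $SV/\varepsilon^4\le\sqrt{DV}/\varepsilon^2$. Otherwise use Proposition A.6, where $\Gamma=V\min\{S,D\}$ for arbitrary providers and $\Gamma=\kappa\min\{S,D\}$ for routers.

For the lower bounds, one of the two summands is at least half of the stated rate. If it is the second, apply Proposition A.7, whose attack belongs to both provider classes. If it is the first, note that $n\ge\min\{S,D\}/(6\Lambda)$. Then apply Proposition A.9 for arbitrary providers and Proposition A.8 for routers. □

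**Scope of the guarantees.** The tests certify the served kernel (1) during the audit window. They assume an honest reference, private auditor randomness, and ordinary prompts drawn independently from $\mu$. For arbitrary providers, (1) counts the imbalance of a prerecorded sample as a deviation, and Proposition A.9 relies on this. Propositions A.7 and A.8, and hence Theorem 5.2, use only routing to a fixed, different model.
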